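# A Short Proof of the Streaming Space Bounds for Numerical Linear Algebra

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of Clarkson and Woodruff on the space, in bits, used by one-pass algorithms under turnstile updates.

1. (Matrix Product) The space complexity is $\Theta(c\epsilon^{-2}\log(nc))$.
2. (Linear Regression) The space complexity is $\Theta(d^2\epsilon^{-1}\log(nd))$.
3. (Rank-$k$ Approximation) The space is $\Omega(k\epsilon^{-1}(n+d)\log(nd))$. This much suffices when the matrix arrives by rows or columns, and $O(k\epsilon^{-1}(n+d/\epsilon^2)\log(nd))$ suffices in general.

The main simplification is in the lower bounds. All three follow, in a few inequalities each, from the hardness of recovering one block of an integer vector. They hold under weaker assumptions on the dimensions than the original ones. The last upper bound is smaller than the original by a factor of $1/\epsilon$.

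## 1 Introduction

A streaming algorithm sees a matrix once and keeps only a small summary of it. In the *turnstile model* the matrix starts at zero, and each update adds an integer of either sign to one entry. Sarlós [Sar06] showed that random linear sketches are good summaries for matrix products, regression, and low-rank approximation. Clarkson and Woodruff [CW09] sharpened his bounds, gave a one-pass algorithm for low-rank approximation, and proved the first space lower bounds for these problems.

The analysis of the algorithms has since been streamlined by several authors. The lower bounds have remained long. Woodruff's survey [Woo14a, §6.4] treats matrix product, but states the more involved bounds for regression and low-rank approximation without proof. We know of no shorter proofs of these two bounds than the originals, which take about six pages each.

In this paper each of the two takes less than half a page, after one common lemma of similar length. We also prove the upper bounds, so that the whole theorem rests on textbook facts only.

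### 1.1 Results and Related Work

We write $\|\cdot\|$ for the Frobenius or Euclidean norm. Throughout, $A$ is an $n\times d$ matrix.

**Problem 1.1.** Matrix Product. *The stream defines $A$ and an $n\times d'$ matrix $B$, and $c:=d+d'$. The goal is a matrix $C$ with $\|A^TB-C\|\le\epsilon\|A\|\|B\|$.*

**Problem 1.2.** Linear Regression. *The stream defines $A$ and a vector $b$. The goal is a vector $x$ with $\|Ax-b\|\le(1+\epsilon)\min_{x'}\|Ax'-b\|$.*

**Problem 1.3.** Rank-$k$ Approximation. *The stream defines $A$. The goal is a matrix of rank at most $k$ within distance $(1+\epsilon)\Delta_k$ of $A$, where $\Delta_k$ is the least distance from $A$ to such a matrix.*

By the main theorem of [CW09] we mean the three results listed in its abstract, with both their upper and lower bounds. The following statement contains them. We do not treat that paper's further results, such as those on multiple passes and rank decision.

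**Theorem 1.4.** *Let $0<\epsilon,\delta\le 1/2$. Each problem in Figure 1 has a one-pass algorithm with failure probability at most $\delta$, whose space is the listed upper bound times $\log(1/\delta)$. Under the listed condition, every one-pass turnstile algorithm with success probability at least $3/4$ obeys the listed lower bound.*

| Problem | Upper bound | Lower bound | Condition for lower bound |
|---|---|---|---|
| Product | $O(c\epsilon^{-2}\log(nc))$ | $\Omega(c\epsilon^{-2}\log(nc))$ | $n\ge\epsilon^{-2}$ |
| Regression | $O(d^2\epsilon^{-1}\log(nd))$ | $\Omega(d^2\epsilon^{-1}\log(nd))$ | $d\ge2$, $n\ge d/\epsilon$ |
| Rank $k$ | $O(k\epsilon^{-1}(n+d/\epsilon^2)\log(nd))$ | $\Omega(k\epsilon^{-1}(n+d)\log(nd))$ | $n,d\ge k/\epsilon$ |
| Rank $k$, by rows or columns | $O(k\epsilon^{-1}(n+d)\log(nd))$ | | |

Figure 1: Space in bits. Updates are turnstile except in the last row.

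The lower bounds in [CW09, Theorems 2.8, 3.7, 4.13] assume success probabilities $4/5$, $7/9$ and $5/6$. Each also has an extra logarithmic factor in its condition on the dimensions. Woodruff [Woo14b] later proved an $\Omega(dk/\epsilon)$ bound, without the logarithm, for row-wise algorithms that need only output a subspace.

For the upper bounds we analyze the algorithms of [CW09], and we claim only an economical arrangement of known ideas:

- The regression argument goes back to [Sar06, DMMS07].
- Passing from vectors to matrices by Minkowski's inequality is due to Kane and Nelson [KN14]. A version for subspaces appears in [CNW16].
- Truncating to rank $k$ by the triangle inequality follows Tropp, Yurtsever, Udell and Cevher [TYUC17].

With additional sketches, Boutsidis, Woodruff and Zhong [BWZ16] obtain $O(k(n+d)/\epsilon+\mathrm{poly}(k/\epsilon))$ words for turnstile low-rank approximation, which is better for large $d$.

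### 1.2 Techniques for the Lower Bounds

Alice puts many blocks of integers into the stream. Bob adds a few entries so that every valid output contains an estimate of one block of his choice. He can then learn the leading digits of any block. By first subtracting the higher digits, he can make any digit the leading one.

Geometrically growing scales are used in [CW09], following [KNW09], with separate rows or columns for each scale. We place all scales in the same entries, as Do Ba, Indyk, Price and Woodruff [DIPW10] do for sparse recovery. The scales then appear only in Lemma 1.6, and the linear algebra never involves them.

For regression, [CW09] stacks triangular matrices and controls the solution one coordinate at a time, through three lemmas and three claims. We use a different instance, with two groups of variables. Heavy rows pin the first group near a unit vector, which selects a column. The second group is free to cancel one block of that column. It occurs in only one term of the objective, and near-optimality immediately makes that term small.

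For low-rank approximation we keep the instance of [CW09], in which Bob puts a large multiple of the identity under his block. We replace its entrywise analysis (Lemmas 4.11 and 4.12 there, and the estimates that follow them) with one identity: a rank-$k$ matrix with an invertible $k\times k$ corner has zero Schur complement.

### 1.3 Notation and Terminology

We write $[u]=\{1,\dots,u\}$, $e_j$ for a standard unit vector, $\|M\|_2$ for the spectral norm, and $M^-$ for the pseudo-inverse. The truncated singular value decomposition $M_k$ is a best rank-$k$ approximation to $M$, and its columns lie in the column space of $M$. Logarithms have base 2 unless indicated.

A *$q$-wise independent sign matrix* has uniform $\pm1$ entries, any $q$ of which are independent. For a random variable $\xi$ and $p\ge2$, let $\mathbf E_p[\xi]=(\mathbf E|\xi|^p)^{1/p}$. The triangle inequality in $L_{p/2}$ gives

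$$\mathbf E_p\Big[\big(\textstyle\sum_j\xi_j^2\big)^{1/2}\Big]\le\big(\textstyle\sum_j\mathbf E_p[\xi_j]^2\big)^{1/2}.\tag{1}$$

By Markov's inequality, $|\xi|\le2\,\mathbf E_p[\xi]$ except with probability at most $2^{-p}$.

### 1.4 Bit Complexity

A *word* has $O(\log(nd))$ bits, or $O(\log(nc))$ bits for products. Updates and matrix entries are integers that fit in a word. As in [CW09], space means the memory kept during the stream, and the output is computed from that memory afterwards.

Every sketch entry below is an integer that fits in a word. We may assume that no sign matrix has more columns than rows, since otherwise the input is smaller than its sketch and can be stored instead. An $O(m)$-wise independent sign matrix with $m$ columns can then be generated from $O(m)$ words by polynomial hashing. So it suffices to count sketch entries.

### 1.5 Communication Complexity

In the following problem Alice sends one message to Bob, and the two may share random coins.

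**Problem 1.5.** Block Recovery. *Alice has $x\in\mathbb Z^{uN}$. Bob has $z\in\mathbb Z^{uN}$ with $z\ne x$, and an index $i\in[u]$. The entries of $x$, $z$ and $v:=x-z$ are at most $K$ in magnitude. Split $v$ into blocks $v_1,\dots,v_u$ of length $N$, and let $h:=\|v\|_\infty$. Bob must output $y$ with*

$$\|y-v_i\|^2\le Nh^2/4.\tag{2}$$

**Lemma 1.6.** *For $K\ge2$, a protocol that solves Block Recovery with probability at least $3/4$ sends $\Omega(uN\log K)$ bits.*

The last step of the proof is the usual entropy argument for augmented indexing; see [MNSW98, BJKK04] for that problem.

*Proof.* Let $L=1+\lfloor\log_{20}(K/2)\rfloor$, and let $\sigma^0,\dots,\sigma^{L-1}$ be independent and uniform in $\{\pm1\}^{uN}$. Give Alice $x=\sum_j20^j\sigma^j$, and let $M$ be her message, of $s$ bits.

For each $\ell$ and $i$, run Bob on $i$ and $z=\sum_{j>\ell}20^j\sigma^j$. Then $\|v-20^\ell\sigma^\ell\|_\infty<20^\ell/19$. Hence $v$ has sign pattern $\sigma^\ell$, and all its entries are at least $0.9h$ in magnitude.

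Guess block $i$ of $\sigma^\ell$ to be the sign pattern of $y$. Each wrong sign contributes at least $0.81h^2$ to $\|y-v_i\|^2$, so under (2) at most a $25/81$ fraction are wrong. The probabilities $q_{\ell,a}$ of guessing the coordinates $\sigma^\ell_a$ wrongly therefore have average at most $\frac14+\frac34\cdot\frac{25}{81}=\frac{13}{27}<\frac12$.

The guess for $\sigma^\ell_a$ depends only on $M$, the coins $\rho$, and the higher digits $\sigma^{>\ell}$. Let $H_2$ be the binary entropy function. The chain rule, Fano's inequality and concavity give

$$uNL-s\le H(\sigma\mid M,\rho)\le\sum_{\ell,a}H(\sigma_a^\ell\mid M,\rho,\sigma^{>\ell})\le\sum_{\ell,a}H_2(q_{\ell,a})\le uNL\,H_2(13/27).$$

Thus $s=\Omega(uNL)$. ∎

All our reductions use a streaming algorithm in the same way. Alice adds $x$ to an agreed set of matrix entries and sends the memory contents. Bob subtracts $z$, so that these entries hold $v$, arranged as a matrix that we call $X$. He then adds entries that depend only on his index, and reads $y$ from the output. It remains to describe the final input and to check (2).

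## 2 Matrix Products

### 2.1 Upper Bounds

Let $p$ be even, with $2\le p\le m$. For a $2p$-wise independent $n\times m$ sign matrix $S$, put

$$G:=SS^T/m-I,\qquad\theta:=11\sqrt{p/m}.$$

The following standard estimate is all we need to know about $S$. It is proved in Appendix A.

**Lemma 2.1.** *For all $x,y\in\mathbb R^n$, we have $\mathbf E_p[x^TGy]\le\theta\|x\|\|y\|$.*

**Theorem 2.2.** *For suitable $p=O(\log(1/\delta))$ and $m=O(p/\epsilon^2)$, the matrix $(S^TA)^T(S^TB)/m$ solves Matrix Product with probability at least $1-\delta$.*

*Proof.* The error is $A^TGB$. Apply Lemma 2.1 to each entry and use (1), obtaining $\mathbf E_p[\|A^TGB\|]\le\theta\|A\|\|B\|$. Choose $p\ge\log(1/\delta)$ and $\theta\le\epsilon/2$, and apply Markov's inequality. ∎

The sketches $S^TA$ and $S^TB$ are linear, so they can be maintained under turnstile updates. They occupy $cm$ words.

### 2.2 Lower Bounds for Matrix Product

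**Theorem 2.3.** *If $n\ge\epsilon^{-2}$, then solving Matrix Product with probability $3/4$ requires $\Omega(c\epsilon^{-2}\log(nc))$ bits.*

*Proof.* By symmetry assume $d\ge d'$. Take $u=\lfloor1/(4\epsilon^2)\rfloor$, $N=d$ and $K=nc$. The blocks are the rows of $X$, and $A$ is $X$ padded with zero rows. Bob gives $B$ a single nonzero entry, a 1 in position $(i,1)$.

The first column of $A^TB$ is $v_i$, so the first column $y$ of a valid output satisfies

$$\|y-v_i\|^2\le\epsilon^2\|X\|^2\le\epsilon^2uNh^2\le Nh^2/4.$$

Lemma 1.6 gives the bound. ∎

## 3 Regression

### 3.1 Upper Bounds

We allow several right-hand sides, as Section 4 will need them.

**Theorem 3.1.** *Let $A$ have rank at most $k$, let $\Pi$ be the orthogonal projector onto its column space, and let $B$ have $n$ rows. Let $0<\eta\le1$. For suitable $p=O(k+\log(1/\delta))$ and $m=O(p/\eta^2)$, with probability at least $1-\delta$, every minimizer $\tilde X$ of $\|S^T(A\tilde X-B)\|$ satisfies*

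$$\|A\tilde X-\Pi B\|\le\eta\|B-\Pi B\|\qquad\text{and}\qquad\|A\tilde X-B\|^2\le(1+\eta^2)\|B-\Pi B\|^2.$$

*Proof.* Assume $A\neq0$, the other case being trivial. Choose $p\ge k+\log(2/\delta)$ and $\theta\le\eta/400$. Put $T=B-\Pi B$ and $D=A\tilde X-\Pi B$. The normal equations of the sketched problem say that $\Pi(I+G)(D-T)=0$. Since $\Pi D=D$ and $\Pi T=0$, this is

$$D=\Pi GT-\Pi G\Pi D.\tag{3}$$

By the volume bound, the unit sphere of the column space has a $\frac12$-net $\mathcal N$ of size at most $5^k\le5^p$. Every vector $w$ satisfies $\|\Pi w\|\le2\max_{x\in\mathcal N}|x^Tw|$. Using this twice gives $\|\Pi G\Pi\|_2\le4\max_{x,y\in\mathcal N}|x^TGy|$.

Bound the $p$th power of each maximum by the sum of the $p$th powers. Lemma 2.1 then gives, for every fixed vector $w$,

$$\mathbf E_p[\|\Pi Gw\|]\le10\,\theta\|w\|,\qquad\mathbf E_p[\|\Pi G\Pi\|_2]\le100\,\theta.\tag{4}$$

By (1), applied to the columns of $T$, we also have $\mathbf E_p[\|\Pi GT\|]\le10\,\theta\|T\|$.

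So with probability at least $1-\delta$, both $\|\Pi GT\|\le\eta\|T\|/2$ and $\|\Pi G\Pi\|_2\le1/2$. Then (3) gives $\|D\|\le\eta\|T\|$. The second claim follows from $\|D-T\|^2=\|D\|^2+\|T\|^2$. ∎

Take $k=d$, $B=b$ and $\eta=\sqrt\epsilon$. The sketches $S^TA$ and $S^Tb$ then solve Linear Regression in $O(d(d+\log(1/\delta))/\epsilon)$ words.

### 3.2 Lower Bounds for Regression

Here and in §4.2 we use the parameters

$$u=\lceil1/(16\epsilon)\rceil,\qquad K=nd,\qquad P=8K^3.$$

The integer $P$ fits in a word. In both settings $1/\epsilon\le K$, and $X$ has at most $K$ entries, so $\|X\|\le K^2$. Therefore

$$u\le1/\epsilon,\qquad4\epsilon(u-1)\le1/4,\qquad P\ge8\|X\|/\epsilon.\tag{5}$$

**Theorem 3.2.** *If $d\ge2$ and $n\ge d/\epsilon$, then solving Linear Regression with probability $3/4$ requires $\Omega(d^2\epsilon^{-1}\log(nd))$ bits.*

*Proof.* Let $N=\lfloor d/2\rfloor$, and let $X$ be a vertical stack of $N\times N$ matrices $X_1,\dots,X_u$. The blocks are the $uN$ columns $X_ie_j$. To recover $X_ie_j$, Bob completes the input to

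$$A=\begin{pmatrix}X&-J_i\\PI&0\end{pmatrix},\qquad b=\begin{pmatrix}0\\Pe_j\end{pmatrix},$$

where $J_i$ is the $uN\times N$ matrix with the identity next to $X_i$ and zeros elsewhere. This uses $(u+1)N\le n$ rows and $2N\le d$ columns. The rest of the input is zero.

Write the first $2N$ unknowns as $(w,y)\in\mathbb R^N\times\mathbb R^N$. The squared residual is

$$g(w)+\|X_iw-y\|^2,\qquad\text{where}\quad g(w)=P^2\|w-e_j\|^2+\sum_{\ell\ne i}\|X_\ell w\|^2.$$

Since $y$ is free, its minimum is $\Delta^2:=\min g\le g(e_j)\le(u-1)Nh^2$.

A valid output $(w,y)$ has squared residual at most $(1+\epsilon)^2\Delta^2$, of which $g(w)$ accounts for at least $\Delta^2$. Hence $\|X_iw-y\|^2\le3\epsilon\Delta^2$. Also $P\|w-e_j\|\le\sqrt{g(w)}\le2\Delta$. By (5),

$$\|y-X_ie_j\|\le\|y-X_iw\|+\|X\|\,\|w-e_j\|\le\sqrt{3\epsilon}\,\Delta+\epsilon\Delta/4\le2\sqrt\epsilon\,\Delta.$$

The square of the right side is at most $4\epsilon(u-1)Nh^2\le Nh^2/4$, which is (2). Lemma 1.6, with $uN$ blocks of length $N$, gives $\Omega(uN^2\log K)$ bits. ∎

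## 4 Low-Rank Approximation

### 4.1 Upper Bounds

The algorithm keeps $AR$ and $S^TA$, where $R$ is a $d\times m$ sign matrix. After the stream it forms

$$\tilde A:=AR\,(S^TAR)^-S^TA$$

and outputs $\tilde A_k$. The two update models differ only in the choice of $S$.

- For turnstile updates, $S$ is an $n\times m'$ sign matrix independent of $R$.
- For row-wise updates, $S=AR$. When a row $a$ arrives, we append $aR$ to $AR$ and add $(aR)^Ta$ to $S^TA$. Column-wise updates are handled by transposing.

**Theorem 4.1.** *For suitable $m=O((k+\log(1/\delta))/\epsilon)$ and $m'=O(m/\epsilon^2)$, and $O(m)$-wise independent sign matrices, both versions satisfy $\|A-\tilde A_k\|\le(1+4\epsilon)\Delta_k$ with probability at least $1-2\delta$.*

*Proof.* Apply Theorem 3.1 with $(A_k^T,A^T,R)$ in place of $(A,B,S)$, and with $\eta=\sqrt\epsilon$. After transposing, it says that with probability at least $1-\delta$ the matrix $Y=AR(A_kR)^-A_k$ satisfies $\|A-Y\|\le(1+\epsilon)\Delta_k$.

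Let $\Pi$ be the orthogonal projector onto the column space of $AR$. Then $Y$ has rank at most $k$, and $\Pi Y=Y$. Put $D=\tilde A-\Pi A$.

In the row-wise version $D=0$. In the turnstile version, fix $R$ and apply Theorem 3.1 to $(AR,A,S)$, with rank bound $m$ and $\eta=\epsilon$. With probability at least $1-\delta$,

$$\|D\|\le\epsilon\|A-\Pi A\|\le\epsilon\|A-Y\|.$$

Every $Z$ with $\Pi Z=Z$ satisfies $\|A+D-Z\|^2=\|A-\Pi A\|^2+\|\tilde A-Z\|^2$. So $\tilde A_k$ is at least as close to $A+D$ as $Y$ is. Two uses of the triangle inequality now give

$$\|A-\tilde A_k\|\le\|A-Y\|+2\|D\|\le(1+2\epsilon)(1+\epsilon)\Delta_k\le(1+4\epsilon)\Delta_k.\qquad∎$$

The space is $O(nm+dm')$ words for turnstile updates, and $O((n+d)m)$ words for row-wise updates. Rescaling $\epsilon$ and $\delta$ gives the bounds in Figure 1.

*Remark.* Theorem 4.9 of [CW09] asks for less independence when $\delta$ is small. This does not affect the space, but the same $m'=O(m/\epsilon^2)$ works with $p=O(k+\log(1/\delta))$. Split $\Pi$ into $r=O(1/\epsilon)$ mutually orthogonal projectors $\Pi_a$ of rank at most $p$. The proof of (4) applies to each $\Pi_aGw$ and $\Pi_aG\Pi_b$, and $\|\Pi G\Pi\|_2^2\le\sum_{a,b}\|\Pi_aG\Pi_b\|_2^2$. By (1), the two bounds in (4) grow by factors $\sqrt r$ and $r$, so it suffices to take $\theta$ a small multiple of $\epsilon^{3/2}$.

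### 4.2 Lower Bounds for Low-Rank Approximation

**Theorem 4.2.** *If $n,d\ge k/\epsilon$, then solving Rank-$k$ Approximation with probability $3/4$ requires $\Omega(k\epsilon^{-1}(n+d)\log(nd))$ bits.*

*Proof.* By transposing, assume $n\ge d$. Take $u,K,P$ as in §3.2. Let $X=(X_1\ \cdots\ X_u)$, where each block $X_\ell$ is an $(n-k)\times k$ matrix, so that $N=(n-k)k\ge nk/2$. This uses $uk\le d$ columns. To recover $X_i$, Bob puts $PI$ in the $k$ rows below it.

Discard the unused columns from both $A$ and a valid output $\hat A$. This increases neither the rank nor the error. After reordering columns,

$$A=\begin{pmatrix}X_i&W\\PI&0\end{pmatrix},\qquad\hat A=\begin{pmatrix}Y&Z\\Q&V\end{pmatrix},$$

where $W$ consists of the other $u-1$ blocks. Replacing $W$ by zero leaves a matrix of rank $k$, so $\|A-\hat A\|\le(1+\epsilon)\|W\|$. In particular,

$$\|Y\|\le3\|X\|,\qquad\|V\|\le2\|W\|,\qquad\|Q-PI\|\le2\|X\|.$$

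By (5), the least singular value of $Q$ is at least $P-2\|X\|\ge6\|X\|/\epsilon>0$. Since $\hat A$ has rank at most $k$, its last $k$ rows span its row space. This means that $Z=YQ^{-1}V$, and so

$$\|Z\|\le3\|X\|\cdot\frac{\epsilon}{6\|X\|}\cdot2\|W\|=\epsilon\|W\|.$$

Thus nearly all of the permitted error is spent on $W$, and

$$\|Y-X_i\|^2\le\|A-\hat A\|^2-\|W-Z\|^2\le\big((1+\epsilon)^2-(1-\epsilon)^2\big)\|W\|^2=4\epsilon\|W\|^2.$$

This is at most $4\epsilon(u-1)Nh^2\le Nh^2/4$, which is (2). Lemma 1.6 gives $\Omega(uN\log K)$ bits. ∎

This completes the proof of Theorem 1.4.

*Remark.* At $\epsilon=1/2$ we have $u=1$, and the instances in Theorems 3.2 and 4.2 have optimum zero. The lower bounds obtained for $\epsilon=1/2$ therefore hold for every larger $\epsilon$ as well.

## References

[Ach03] D. Achlioptas. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *J. Comput. Syst. Sci.*, 66(4), 2003.

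[BJKK04] Z. Bar-Yossef, T. S. Jayram, R. Krauthgamer, and R. Kumar. The sketching complexity of pattern matching. In *APPROX-RANDOM*, 2004.

[BWZ16] C. Boutsidis, D. P. Woodruff, and P. Zhong. Optimal principal component analysis in distributed and streaming models. In *STOC*, 2016. arXiv:1504.06729.

[CNW16] M. B. Cohen, J. Nelson, and D. P. Woodruff. Optimal approximate matrix product in terms of stable rank. In *ICALP*, 2016. arXiv:1507.02268.

[CW09] K. L. Clarkson and D. P. Woodruff. Numerical linear algebra in the streaming model. In *STOC*, 2009. Numbering refers to the full version of April 9, 2009.

[DIPW10] K. Do Ba, P. Indyk, E. Price, and D. P. Woodruff. Lower bounds for sparse recovery. In *SODA*, 2010. arXiv:1106.0365.

[DMMS07] P. Drineas, M. W. Mahoney, S. Muthukrishnan, and T. Sarlós. Faster least squares approximation. arXiv:0710.1435, 2007.

[KN14] D. M. Kane and J. Nelson. Sparser Johnson–Lindenstrauss transforms. *J. ACM*, 61(1), 2014. arXiv:1012.1577.

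[KNW09] D. M. Kane, J. Nelson, and D. P. Woodruff. Revisiting norm estimation in data streams. Manuscript, 2009.

[MNSW98] P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson. On data structures and asymmetric communication complexity. *J. Comput. Syst. Sci.*, 57(1), 1998.

[Sar06] T. Sarlós. Improved approximation algorithms for large matrices via random projections. In *FOCS*, 2006.

[TYUC17] J. A. Tropp, A. Yurtsever, M. Udell, and V. Cevher. Practical sketching algorithms for low-rank matrix approximation. *SIAM J. Matrix Anal. Appl.*, 38(4), 2017. arXiv:1609.00048.

[Woo14a] D. P. Woodruff. Sketching as a tool for numerical linear algebra. *Found. Trends Theor. Comput. Sci.*, 10(1–2), 2014. arXiv:1411.4357.

[Woo14b] D. P. Woodruff. Low rank approximation lower bounds in row-update streams. In *NIPS*, 2014.

## A Proof of the Moment Bound

This is the usual Bernstein-type argument, with a comparison to Gaussians in the spirit of [Ach03].

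*Proof of Lemma 2.1.* The quantity $(x^TGy)^p$ is a polynomial of degree at most $2p$ in the entries of $S$, so we may assume that they are fully independent. We may also assume $\|x\|=\|y\|=1$.

Let $s$ be a column of $S$, and let $\gamma$ be an independent standard normal variable. Using $\cosh a\le e^{a^2/2}$ in each coordinate,

$$\mathbf E\,e^{(s^Tx)^2/4}=\mathbf E\,e^{\gamma\,s^Tx/\sqrt2}\le\mathbf E\,e^{\gamma^2/4}=\sqrt2.$$

The variable $\xi=\big((s^Tx)(s^Ty)-x^Ty\big)/4$ has mean zero, and $|\xi|\le\big((s^Tx)^2+(s^Ty)^2\big)/8+1/4$. By Cauchy–Schwarz, $\mathbf E\,e^{|\xi|}\le\sqrt2\,e^{1/4}<2$. For $|t|\le1$, the exponential series now gives

$$\mathbf E\,e^{t\xi}\le1+t^2\,\mathbf E\big[e^{|\xi|}-1\big]\le e^{t^2}.$$

The variable $F=m\,x^TGy/4$ is a sum of $m$ independent copies of $\xi$. Take $t=\sqrt{p/m}$. Since $p$ is even,

$$\mathbf E\,(tF)^p\le p!\,\mathbf E\cosh(tF)\le p!\,e^{mt^2}\le(ep)^p.$$

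Hence $\mathbf E_p[x^TGy]\le4ep/(mt)=4e\sqrt{p/m}\le\theta$. ∎
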